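# Convergence of the viscosity gradient-projection algorithm with irregular weights for nonconvex analytic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Xu's viscosity gradient-projection algorithm for objectives that are analytic but not convex. Relatively compact sequences of iterates are shown to converge strongly if the weights satisfy $\sum n^p\theta_n^2<\infty$ for every $p<1$. This allows every sequence $\theta_n=O(1/n)$, with no assumption of summability, monotonicity or bounded variation. The result covers unconstrained problems in Hilbert spaces (Fredholm Hessians, an analytic gradient as viscosity mapping, variable steps) and subanalytic convex constraints in $\mathbb R^d$ (constant anchor, constant step). In the latter setting the exponent is sharp. For every $a<1$ the algorithm can diverge for a polynomial on a box in $\mathbb R^4$, with nonincreasing weights $\theta_n\le n^{-a}$ that satisfy all of Xu's conditions.

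*2020 Mathematics Subject Classification.* 47J25, 90C26, 32B20.

*Key words and phrases.* Gradient-projection algorithm, viscosity approximation, Łojasiewicz inequality, Thom stratification.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $f:\mathcal H\to\mathbb R$ be a $C^1$ function whose gradient is $L$-Lipschitz on $C$. To minimize $f$ over $C$, Xu [18] added a viscosity term to the gradient-projection algorithm: for $x_0\in C$,

$$x_{n+1}=\theta_nh(x_n)+(1-\theta_n)P_C(x_n-r_n\nabla f(x_n)),\tag{1.1}$$

where $h:C\to C$ and $(\theta_n)\subseteq[0,1]$. A constant mapping $h\equiv u$ gives Halpern's scheme [10] with anchor $u$. For a convex problem with a solution and a contraction $h$, Xu proved strong convergence under the conditions

- (i) $0<\liminf r_n\le\limsup r_n<2/L$;
- (ii) $\theta_n\to0$ and $\sum\theta_n=\infty$;
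- (iii) $\sum|\theta_{n+1}-\theta_n|<\infty$ and $\sum|r_{n+1}-r_n|<\infty$.

Cui and Wang [6] removed (iii). For convex problems, then, the parameters need no regularity. We ask how much of this survives without convexity.

The usual substitute for convexity is the Łojasiewicz inequality [15, 16], which gives convergence when $\theta_n\equiv0$; see [1]. Its perturbed versions assume summable errors [9], or a forcing term with $\int_t^\infty\|e\|^2=O(t^{-p})$ for some $p>1$ [4, 11]. For (1.1) these assumptions amount to requiring at least $\sum\theta_n<\infty$, which contradicts (ii). Tadić [17] allows nonsummable errors whose partial sums cancel, but the viscosity term has no such cancellation. Boursier, Pesme and Dragomir [3] describe the drift caused by a small *constant* weight near a Morse–Bott manifold of minimizers.

There is also a basic obstacle: Łojasiewicz's argument proves that the iterates have finite length, and this is false for irregular weights. Indeed, for $f(x)=x^2/2$ on $\mathbb R$, $h\equiv1$ and $r_n=1$, we have $x_{n+1}=\theta_n$.

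We prove that, in the three analytic and subanalytic settings of Definition 2.1, relatively compact iterates converge strongly provided that

$$\sum n^p\theta_n^2<\infty\quad\text{for every }p<1.\tag{1.2}$$

The stationary set may be singular and degenerate, and the anchor is arbitrary. Without constraints, the steps need only satisfy (i) and $h$ may be a gradient. With constraints, we work in $\mathbb R^d$ with a constant step and a constant $h$. In that setting we also show that no single exponent $p<1$ serves for all problems, even under (i)–(iii). This determines exactly which nonincreasing bounds on the weights guarantee convergence there (Corollary 3.5).

## 2. Preliminary

For $y\in C$ write $\partial F(y)=\nabla f(y)+N_C(y)$, where $N_C$ is the normal cone. The graph of $\partial F$ is closed. The stationary set is
$$\Omega=\{y\in C:0\in\partial F(y)\}.$$
If $z$ lies in a submanifold $S\subseteq C$ under consideration, $P_z$ denotes the orthogonal projection onto the tangent space $T_zS$. Note that $N_C(z)\perp T_zS$. Hence

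$$P_z\nabla f(z)=0\quad\text{if }z\in S\subseteq\Omega.\tag{2.1}$$

The letter $c$ denotes positive constants that may change from line to line.

The word *definable* refers to the structure of globally subanalytic sets, which contains all bounded subanalytic sets. We use three facts from [8].

- Sets described by first-order formulas in definable data are definable.
- Definable families of nonempty sets have definable selections.
- A definable function of one variable is piecewise analytic, with Puiseux expansions at the ends of its finitely many pieces.

Real analytic functions, and semialgebraic sets and functions, are subanalytic.

**Definition 2.1.** Algorithm (1.1) is said to be *tame, with potential $g$*, in each of the following settings.

- **(S1)** $C=\mathcal H=\mathbb R^d$, $h=I-\nabla g$, and $(r_n)$ satisfies (i). The functions $f,g$ are subanalytic and $\nabla g$ is locally Lipschitz.
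- **(S2)** $C=\mathcal H$, $h=I-\nabla g$, and $(r_n)$ satisfies (i). The functions $f,g$ are real analytic and $\nabla^2f(z)$ is a Fredholm operator for every $z\in\Omega$.
- **(S3)** $\mathcal H=\mathbb R^d$, $h\equiv u\in C$, and $r_n\equiv r\in(0,2/L)$. Both $C$ and $f$ are subanalytic, $f$ is of class $C^3$, and
$$g(y)=\tfrac12\|y-u\|^2+r\big(f(y)+\langle\nabla f(y),u-y\rangle\big).$$

In (S1) and (S2), the choice $g=\frac12\|\cdot-u\|^2$ gives $h\equiv u$. In (S3),

$$\nabla g(y)=(I-r\nabla^2f(y))(y-u).\tag{2.2}$$

**Lemma 2.2** (Strict Thom stratification [13, 14]). *Let $Z\subseteq X\subseteq\mathbb R^d$ be compact definable sets and $f:X\to\mathbb R$ a continuous definable function. Then $X$ has a finite partition into connected definable $C^2$ submanifolds, called strata, with the following properties.*

1. *The set $Z$ is a union of strata. For each stratum $S$, the set $\overline S\setminus S$ is a union of strata of lower dimension, and $f|_S$ is $C^2$ of constant rank.*
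2. *Let $S\ne S'$ be strata and $z_0\in S\cap\overline{S'}$. There is $c$ such that, for $z\in S$ and $y\in S'$ near $z_0$, every unit vector of $\ker d(f|_S)(z)$ is within $c\|y-z\|$ of $\ker d(f|_{S'})(y)$.*

**Lemma 2.3** (see [2, Theorem 3.1]). *Let $\mathcal H=\mathbb R^d$, let $f$ and $C$ be subanalytic, and let $z\in\Omega$. There are $c$ and $\alpha\in(0,1)$ such that $|f(y)-f(z)|^\alpha\le c\|w\|$ for all $y\in C$ near $z$ and all $w\in\partial F(y)$.*

The next lemma collects the geometry that we need.

**Lemma 2.4.** *In any of the settings (S1)–(S3), let $K\subseteq C$ be a compact set that meets $\Omega$. There are finite-dimensional $C^2$ submanifolds $S_1,\dots,S_k\subseteq\Omega$, depending only on $f,C,K$ and possibly overlapping, such that each $Z_i=S_1\cup\dots\cup S_i$ is compact. With $Z_0=\emptyset$ and $Z=Z_k$, the following hold for some $c$ and $q\ge1$.*

**(a)** *If $0<\rho\le1$, $z,z'\in S_i$ and $\operatorname{dist}(z,Z_{i-1})\ge\rho$, then*
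$$\|P_z-P_{z'}\|\le c\rho^{-q}\|z'-z\|,\qquad\|(I-P_z)(z'-z)\|\le c\rho^{-q}\|z'-z\|^2.$$

**(b)** *For such $z$, all $y\in C$ and all $w\in\partial F(y)$,*
$$\|P_zw\|\le c\rho^{-q}\|y-z\|\,\|w\|.$$

**(c)** *The set $f(Z)$ is finite, and for $y\in K$ and $w\in\partial F(y)$,*
$$\operatorname{dist}(y,Z)^q+\operatorname{dist}(f(y),f(Z))\le c\|w\|.$$

**(d)** *If $z_j\in S_i$, $z_j\to z$ and $P_{z_j}\nabla g(z_j)\to0$, then $z$ is a critical point of $g|_{S_l}$ for some $l$.*

**(e)** *There are a nonempty finite set $V\subseteq\mathbb R$ and $\gamma\in(0,1)$ such that*
$$\operatorname{dist}(g(z),V)^\gamma\le c\|P_z\nabla g(z)\|\quad\text{for all }i\text{ and all }z\in S_i.$$

*Proof.* **Case 1: $\mathcal H=\mathbb R^d$.** Choose closed balls $B,B'$ with $K\subseteq B\subseteq\operatorname{int}B'$. Apply Lemma 2.2 to $X=C\cap B'$ and $Z=\Omega\cap B$. List the strata contained in $Z$ in order of nondecreasing dimension. Then each $Z_i$ is compact. By (2.1), $f$ is constant on each $S_i$, so $f(Z)$ is finite and $\ker d(f|_{S_i})(z)=T_zS_i$.

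Fix $z_0\in S_i$. For $z,z'$ near $z_0$, the inequalities in (a) hold with some constant because $S_i$ is a $C^2$ submanifold. If $y$ lies in a stratum $S'$, every $w\in\partial F(y)$ is orthogonal to $\ker d(f|_{S'})(y)$. Thus the inequality in (b) holds with some constant for $y,z$ near $z_0$. This follows from Lemma 2.2(2) if $S'\ne S_i$, and from the local form of (a) if $S'=S_i$.

All three inequalities are trivial when the two points are a fixed distance apart. The set $\{z\in Z_i:\operatorname{dist}(z,Z_{i-1})\ge\rho\}$ is a compact subset of $S_i$, so the best constants on it are finite. They are definable nonincreasing functions of $\rho$, hence at most $c\rho^{-q}$. This proves (a) and (b).

The function
$$t\mapsto\sup\{\operatorname{dist}(y,Z):y\in C\cap B,\ w\in\partial F(y),\ \|w\|\le t\}$$
is bounded and definable, and tends to $0$ as $t\downarrow0$. It is therefore at most $ct^{1/q}$, after increasing $q$. The bound on $\operatorname{dist}(f(y),f(Z))$ follows from Lemma 2.3 near $Z$. Elsewhere on $C\cap B$ it holds because $\|w\|$ is bounded away from zero. This proves (c).

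The function $m(z)=\|P_z\nabla g(z)\|$ is continuous on each $S_i$ and, by Lemma 2.2(2), lower semicontinuous on $Z$. This gives (d).

For (e) we use the familiar curve of smallest gradients. For $s\in g(Z)$, choose definably a minimizer $z(s)$ of $m$ on $Z\cap g^{-1}(s)$. There is a nonempty finite set $V$ such that $g(Z)\setminus V$ consists of open intervals, on each of which $z(\cdot)$ is $C^1$ and stays in one stratum. Differentiating $g(z(s))=s$ gives $1\le m(z(s))\|z'(s)\|$. Since $z(\cdot)$ is bounded, its Puiseux expansions give $\|z'(s)\|\le c\operatorname{dist}(s,V)^{-\gamma}$ for some $\gamma\in(0,1)$.

**Case 2: setting (S2).** We use the Lyapunov–Schmidt reduction, as in [16]. Fix $\bar z\in K\cap\Omega$. Let $\Pi$ be the orthogonal projection onto the finite-dimensional space $E=\ker\nabla^2f(\bar z)$. Since $\nabla^2f(\bar z)$ is invertible on $E^\perp$, the map
$$y\mapsto\big(\Pi(y-\bar z),(I-\Pi)\nabla f(y)\big)$$
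is an analytic diffeomorphism near $\bar z$. Let $\Gamma(a)$ be the preimage of $(a,0)$, and put $\tilde f=f\circ\Gamma$. Then $\Pi\Gamma'(a)=I_E$ and $\nabla\tilde f(a)=\nabla f(\Gamma(a))\in E$. For $y$ near $\bar z$ and $a=\Pi(y-\bar z)$,

$$\|y-\Gamma(a)\|+\|\nabla\tilde f(a)\|+|f(y)-\tilde f(a)|\le c\|\nabla f(y)\|.\tag{2.3}$$

Case 1 uses the data only near $B'$. Apply it to $\tilde f$ and $g\circ\Gamma$, with small balls centered at $0\in E$, and map the resulting manifolds into $\mathcal H$ by $\Gamma$. Properties (a), (d) and (e) are preserved, because $\Gamma$ is a bi-Lipschitz embedding with Lipschitz derivative. By (2.3), property (c) holds for $y$ near $\bar z$.

To check (b), let $z=\Gamma(a_0)$ lie in one of these manifolds, and let $\Gamma'(a_0)v$ be tangent to it, with $\|v\|=1$. We may assume that $y$ is close to $z$. Since $\nabla f$ vanishes on the manifold, $\nabla^2f(z)\Gamma'(a_0)v=0$. Also $\|a-a_0\|\le\|y-z\|$, and so by (2.3),
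$$\nabla f(y)=\nabla\tilde f(a)+\nabla^2f(z)(y-\Gamma(a))+O(\|y-z\|\,\|\nabla f(y)\|).$$
Therefore
$$\langle\nabla f(y),\Gamma'(a_0)v\rangle=\langle\nabla\tilde f(a),v\rangle+O(\|y-z\|\,\|\nabla f(y)\|),$$
and (b) follows from Case 1 and (2.3).

Finally, cover $K\cap\Omega$ by finitely many of the neighborhoods on which (c) holds, and concatenate the corresponding lists of manifolds. Enlarging $Z_{i-1}$ preserves (a) and (b). On the rest of $K$, the norm $\|\nabla f\|$ is bounded away from zero, which gives (c). Take the union of the sets $V$ and the largest of the exponents. ∎

## 3. Main result

**Theorem 3.1.** *Let algorithm (1.1) be tame with potential $g$, and let $K\subseteq C$ be compact. There is $p<1$, depending only on $f,g,C,K$ (and on $r$ in (S3)), with the following property. If $(x_n)\subseteq K$ and*

$$\sum n^p\theta_n^2<\infty,\tag{3.1}$$

*then $(x_n)$ converges strongly to a point $x^*\in\Omega$. In particular, under (1.2) every relatively compact sequence generated by (1.1) converges strongly.*

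*If also $\sum\theta_n=\infty$, then $x^*$ lies in one of the manifolds $S_i$ of Lemma 2.4, and*

$$\langle\nabla g(x^*),v\rangle=0\quad\text{for all }v\in T_{x^*}S_i.\tag{3.2}$$

In (S1) and (S2) we have $\nabla g=I-h$. Thus (3.2) is a counterpart of the variational inequality that identifies the limit in [6, 18].

*Proof.* We first put the three settings in a common form.

- In (S1) and (S2), let $Q=I$, $\ \xi_n=y_n=x_n$ and $\lambda_n=(1-\theta_n)r_n$.
- In (S3), let $Q=I-r\nabla f$, $\ \xi_n=Qx_n$, $\ y_n=P_C\xi_n$ and $\lambda_n=r$. Here $x_{n+1}=y_n+\theta_n(u-y_n)$. We enlarge $K$ to $\{y\in C:\operatorname{dist}(y,K)\le1\}$, which contains $y_n$ for large $n$.

In all cases, using (2.2) in (S3),

$$y_n=P_C\xi_n,\qquad\xi_{n+1}=y_n-\lambda_n\nabla f(y_n)+e_n,\qquad e_n=-\theta_n\nabla g(y_n)+O(\theta_n^2).\tag{3.3}$$

We consider only large $n$, for which $\lambda_n$ stays in a compact subinterval of $(0,2/L)$. Put
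$$w_n=\nabla f(y_n)+\frac{\xi_n-y_n}{\lambda_n}\in\partial F(y_n),\qquad\ell_n=\|w_n\|+\theta_n.$$
Then

$$\xi_{n+1}-\xi_n=-\lambda_nw_n+e_n,\qquad\|y_{n+1}-y_n\|\le c\ell_n,\qquad\|\xi_n-Qy_n\|\le c\|w_n\|.\tag{3.4}$$

Inequality (3.5) below shows that the cluster points of $(y_n)$ lie in $\Omega$ whenever $\sum\theta_n^2<\infty$. So we may assume that $K$ meets $\Omega$. With $k,q,\gamma$ from Lemma 2.4, set
$$\beta=\frac1{5q(8q+8)^k},\qquad\kappa=\frac{\beta\gamma}4,\qquad p=1-2\kappa.$$
Note that $1/2<p<1$.

**Step 1. The size of the residuals.** Write $\Delta_n=y_{n+1}-y_n$. The inequality $\langle\xi_{n+1}-y_{n+1},y_n-y_{n+1}\rangle\le0$ and the Lipschitz continuity of $\nabla f$ give
$$f(y_{n+1})\le f(y_n)-\Big(\frac1{\lambda_n}-\frac L2\Big)\|\Delta_n\|^2+\frac{\|e_n\|\,\|\Delta_n\|}{\lambda_n}.$$
Either $(\lambda_n)$ is constant or $\xi_{n+1}=y_{n+1}$, so
$$\lambda_nw_{n+1}=\lambda_n(\nabla f(y_{n+1})-\nabla f(y_n))-\Delta_n+e_n.$$
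Combining these two relations,

$$c^{-1}\|w_{n+1}\|^2\le f(y_n)-f(y_{n+1})+c\theta_n^2.\tag{3.5}$$

Hence $\sum\|w_n\|^2<\infty$ and $f(y_n)$ converges, say to $f^*$. By Lemma 2.4(c), $f^*\in f(Z)$ and $|f(y_n)-f^*|\le c\|w_n\|$ for large $n$.

Let $W_N=\sum_{n>N}\|w_n\|^2$. Summing (3.5) and using (3.1), we get $W_n\le c\|w_n\|+cn^{-p}$. Some $n\in(N,2N]$ satisfies $\|w_n\|^2\le W_N/N$, and therefore
$$(2N)^pW_{2N}\le c(N^pW_N)^{1/2}+c.$$
Thus $N^pW_N$ is bounded along powers of $2$, and hence for all $N$ by monotonicity of $W_N$. Consequently

$$\sum_{n\ge N}\ell_n^2\le cN^{-p},\qquad\ell_n\le cn^{-1/4},\qquad\sum_{N\le n<2N}\ell_n\le cN^\kappa.\tag{3.6}$$

**Step 2. A comparison sequence in $\Omega$.** Let $N$ be a large power of $2$, and consider the block of integers $[N,2N)$. Define
$$\rho_0=N^{-\beta},\qquad R_i=\rho_{i-1}^{2q+2},\qquad\rho_i=R_i^4\qquad(1\le i\le k),$$
so that $\rho_k=N^{-1/(5q)}$. Put $d_i(n)=\operatorname{dist}(y_n,Z_i)$, with $d_0=\infty$. By (3.4), (3.6) and Lemma 2.4(c), throughout the block

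$$d_k(n)\le\rho_k,\qquad\ell_n\le\rho_k,\qquad\|\Delta_n\|\le\rho_k.\tag{3.7}$$

Let $J_i$ be the union of all integer intervals $[a,b]$ in the block, with $a=b$ allowed, such that
$$d_i(a)\le\rho_i,\qquad d_i(b)\le\rho_i,\qquad\max_{a\le n\le b}d_i(n)\le R_i.$$
The set $J_k$ is the whole block, so we may define $i(n)=\min\{i:n\in J_i\}$. For $i=i(n)$ we have

$$d_i(n)\le R_i,\qquad d_{i-1}(n)>\rho_{i-1}.\tag{3.8}$$

Let $z_n$ be a point of $Z_i$ nearest to $\xi_n$. Since $y_n=P_C\xi_n$ and $z_n\in C$,
$$\|\xi_n-y_n\|^2+\|y_n-z_n\|^2\le\|\xi_n-z_n\|^2\le(\|\xi_n-y_n\|+d_i(n))^2.$$
It follows that

$$\|y_n-z_n\|\le c\,d_i(n)^{1/2}\le c\rho_{i-1}^{q+1}.\tag{3.9}$$

By (3.8) and (3.9), $\operatorname{dist}(z_n,Z_{i-1})\ge\rho_{i-1}/2$ for large $N$. In particular $z_n\in S_i$. Let $P_n$ be the projection onto $T_{z_n}S_i$. The choice of $z_n$ and (2.1) give

$$P_n(\xi_n-Qz_n)=0.\tag{3.10}$$

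Let $A_n$ be the restriction of $P_nQ'(z_n)$ to $T_{z_n}S_i$. This operator is symmetric, and $I\le A_n\le cI$. Indeed, $A_n=I$ in (S1) and (S2). In (S3), monotonicity of $N_C$ gives $\langle\nabla f(z)-\nabla f(z'),z-z'\rangle\le0$ on $\Omega$, so $\nabla^2f(z_n)$ is negative semidefinite on $T_{z_n}S_i$.

Carrying out this construction in every block defines $z_n$ for all large $n$, with $\|y_n-z_n\|\to0$. Put $G_n=P_n\nabla g(z_n)$ and define $\varepsilon_n$ by

$$z_{n+1}=z_n-\theta_nA_n^{-1}G_n+\varepsilon_n.\tag{3.11}$$

**Step 3. The errors are summable.** We claim that

$$\sum_{N\le n<2N}\|\varepsilon_n\|\le cN^{\kappa-\beta}.\tag{3.12}$$

The last index of the block contributes at most $c\rho_0$, by (3.7) and (3.9). For the other indices there are two cases.

*Case 1: $i(n)=i(n+1)=i$.* Write $\rho=\rho_{i-1}$ and $\delta=z_{n+1}-z_n$. By (3.4), (3.7) and (3.9), both $\|\delta\|$ and $\|\xi_{n+1}-Qz_{n+1}\|$ are at most $c\rho^{q+1}$. Using (3.10) at $n$ and $n+1$, and then Lemma 2.4(a),
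$$\begin{aligned}P_n(\xi_{n+1}-\xi_n)&=P_n(Qz_{n+1}-Qz_n)+(P_n-P_{n+1})(\xi_{n+1}-Qz_{n+1})\\&=A_nP_n\delta+O(\rho\|\delta\|).\end{aligned}$$
The same lemma gives $\|\delta-P_n\delta\|\le c\rho\|\delta\|$.

On the other hand, Lemma 2.4(b) and (3.9) give $\|P_nw_n\|\le c\rho\|w_n\|$. The gradient $\nabla g$ is Lipschitz on the closed convex hull of $K\cup Z$, which is compact. So (3.3), (3.4) and (3.7) yield
$$P_n(\xi_{n+1}-\xi_n)=-\theta_nG_n+O(\rho\ell_n).$$
Hence $\|\varepsilon_n\|\le c\rho(\ell_n+\|\delta\|)$. Since $\|\delta\|\le c\theta_n+\|\varepsilon_n\|$ and $\rho\le\rho_0$ is small, we obtain $\|\varepsilon_n\|\le c\rho_0\ell_n$. By (3.6), these indices contribute at most $cN^{\kappa-\beta}$.

*Case 2: $i(n)\ne i(n+1)$.* Let $i$ be the smaller of the two labels. Exactly one of $n,n+1$ belongs to $J_i$, and it must be an endpoint of one of the intervals defining $J_i$. By (3.7), both $d_i(n)$ and $d_i(n+1)$ are at most $2\rho_i$. Since $d_j\le d_i$ for $j\ge i$, the first inequality in (3.9) gives
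$$\|\varepsilon_n\|\le c\rho_i^{1/2}=cR_i^2.$$

We now count these indices. Suppose that $a,b\in J_i$ are the two ends of a gap in $J_i$. Then $d_i(a),d_i(b)\le\rho_i$, while $d_i>R_i$ somewhere in the gap. So
$$\sum_{a\le n<b}\|\Delta_n\|\ge R_i/2.$$
By (3.4) and (3.6), there are at most $cN^\kappa/R_i$ such gaps. Each accounts for two indices, and at most two more come from the first and last points of $J_i$. The total contribution of Case 2 is therefore at most
$$c\sum_{i=1}^kN^\kappa R_i\le cN^{\kappa-\beta}.$$
This proves (3.12). Since $\kappa\le\beta/2$, summing over blocks gives

$$\sum_{j\ge n}\|\varepsilon_j\|\le cn^{-\beta/2}.\tag{3.13}$$

**Step 4. The comparison sequence has finite length.** By (3.11),
$$g(z_{n+1})=g(z_n)-\theta_n\langle A_n^{-1}G_n,G_n\rangle+\eta_n,\qquad|\eta_n|\le c(\|\varepsilon_n\|+\theta_n^2).$$
Put $s_n=g(z_n)+\sum_{j\ge n}\eta_j$. By (3.6) and (3.13), $|s_n-g(z_n)|\le cn^{-\beta/2}$. Moreover
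$$c^{-1}\theta_n\|G_n\|^2\le s_n-s_{n+1}\le c\theta_n\le cn^{-\beta/2}.$$
Thus $(s_n)$ is bounded and nonincreasing. By Lemma 2.4(e),
$$\operatorname{dist}(s,V)^\gamma\le c\big(\|G_n\|+n^{-2\kappa}\big)\quad\text{for }s\in[s_{n+1},s_n].$$
Distinguishing whether or not $\|G_n\|\ge n^{-2\kappa}$, we obtain
$$\theta_n\|G_n\|\le c\int_{s_{n+1}}^{s_n}\operatorname{dist}(s,V)^{-\gamma}\,ds+\theta_nn^{-2\kappa}.$$
The integrals have a finite sum because $\gamma<1$ and $V$ is finite. The last terms have a finite sum by (3.6). Hence

$$\sum\theta_n\|G_n\|<\infty.\tag{3.14}$$

Now (3.11), (3.13) and (3.14) give $\sum\|z_{n+1}-z_n\|<\infty$. Therefore $z_n\to x^*\in Z\subseteq\Omega$. It follows that $y_n\to x^*$ and $x_n\to x^*$.

If $\sum\theta_n=\infty$, then (3.14) gives $G_n\to0$ along a subsequence, on which we may take $i(n)$ constant. Lemma 2.4(d) yields (3.2). ∎

**Remark 3.2.** The idea of following a projected sequence on a stratum comes from the study of subgradient methods; see Davis, Drusvyatskiy and Jiang [7]. Neighborhoods of strata with graded widths are used in that setting by Lai and Song [12] and by Chzhen and Schechtman [5]. Here the stationary set is stratified, and the projected motion is driven by $g$ rather than by $f$.

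**Remark 3.3.** Two restrictions in Definition 2.1 cannot simply be dropped.

(1) *An arbitrary contraction $h$ is not allowed.* On $\mathbb R^2$, let $f(x)=\frac12(\|x\|-1)^2$ for $\|x\|\ge\frac12$, and $f(x)=\frac14-\frac12\|x\|^2$ otherwise. Then $L=1$. Let $h$ be one half of the rotation by $\pi/2$, and take $r_n=1$, $\theta_n=1/(n+2)$ and $\|x_0\|=1$. Then
$$x_{n+1}=\theta_nh(x_n)+(1-\theta_n)x_n/\|x_n\|.$$
The norm stays in $[\frac12,1]$, while the argument increases by an amount comparable to $\theta_n$. So $(x_n)$ diverges.

(2) *With constraints, condition (i) cannot replace the constant step.* Let $C=[0,1]\times[-1,1]$, $f(s,\omega)=s(2-\omega)$ and $u=(1,0)$. Take $x_0=0$, $\theta_n=1/(n+4)$ and $r_n\in\{\frac14,\frac12\}$. For $n\ge1$ one finds $x_n=(\theta_{n-1},\omega_n)$, with
$$\omega_{n+1}=(1-\theta_n)\omega_n+\theta_nr_n.$$
These averages of $(r_n)$ need not converge. For $r_n\equiv r$ the limit is $(0,r)$, whereas $P_\Omega u=(0,0)$. So the second term of the potential in (S3) does affect the limit.

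We next show that the exponent in (3.1) must depend on the problem.

**Theorem 3.4.** *For every $a\in(0,1)$ there are a box $C\subseteq\mathbb R^4$, a point $u\in C$, a polynomial $f$ whose gradient is $\frac32$-Lipschitz on $C$, and a number $M\ge2$ with the following properties. The set $\Omega$ is convex and consists of global minimizers. If $0=n_0<n_1<\cdots$ are integers with $n_1\ge M$ and $n_{j+1}\ge Mn_j$, and*
$$\theta_n=n_j^{-a}\quad\text{for }n_{j-1}\le n<n_j,$$
*then (1.1), with $h\equiv u$ and $r_n\equiv1$, diverges for some $x_0\in C$.*

These parameters satisfy (i)–(iii). Also $\theta_n\le n^{-a}$, so (3.1) holds for every $p<2a-1$.

*Proof.* Choose an integer $m\ge5$ with $m/a\ge m+5$. For $v=(\sigma,b,\omega)\in\mathbb R^3$, put $D=b-2\omega\sigma$ and
$$U(v)=\tfrac14(D^2-\sigma^2)^2+\tfrac14\omega\big(\sigma^3D-\tfrac13\sigma D^3\big).$$
The two wells $D=\pm\sigma$ will push $\omega$ in opposite directions, and each drop of the weight will move the iterates from one well to the other. We have
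$$\partial_bU=(D^2-\sigma^2)\big(D-\tfrac14\omega\sigma\big),\qquad\partial_\omega U=-2\sigma\,\partial_bU+\tfrac14\big(\sigma^3D-\tfrac13\sigma D^3\big).$$
The function $U$ is homogeneous of degree $4$ in $(\sigma,b)$, and $\partial_\omega U=1/6$ when $\sigma=D=1$. So we can fix $\epsilon\in(0,1/100)$ such that, for all $t>0$,

$$\partial_\omega U\ge t^4/7\quad\text{if }|\sigma-t|\le\epsilon t,\ \ |D-t|\le7\epsilon t,\ \ |\omega|\le1.\tag{3.15}$$

Let $B=[0,\eta]\times[-\eta,\eta]\times[-1,1]$, where $\eta>0$ is so small that
$$\|\nabla U\|\le\epsilon/4\quad\text{and}\quad\|\nabla^2U\|+m\eta^{m-1}\le1/4\quad\text{on }B.$$
Define $C=[0,\Lambda]\times B$, $u=(\Lambda,0)$ and
$$f(s,v)=2\Lambda s+\frac{\sigma^{m+1}}{m+1}+\frac s\Lambda\Big(U(v)-\sigma-\frac12\|v\|^2\Big).$$
For large $\Lambda$ we have $\|\nabla^2f\|\le3/2$ and $\partial_sf\ge\Lambda$ on $C$. Hence $\Omega=C\cap\{s=\sigma=0\}$, which is the set of global minimizers.

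Since $\partial_sf\ge\Lambda$, we have $P_C(x_n-\nabla f(x_n))=(0,v_n)$ for some $v_n=(\sigma_n,b_n,\omega_n)\in B$. Thus $x_{n+1}=(\theta_n\Lambda,(1-\theta_n)v_n)$. Writing $\theta=\theta_n$, we obtain

$$v_{n+1}=P_B\Big(v_n+\big(\theta-(1-\theta)^m\sigma_n^m,\,0,\,0\big)-\theta\nabla U(v_n)+O(\theta^2)\Big).\tag{3.16}$$

*Claim.* There is $T_0>0$ with the following property. Suppose that $0<100t\le T\le T_0$, that $\sigma,b\in[T/2,2T]$ at some index, and that the next $l\ge\frac12t^{-m-5}$ steps use $\theta=t^m$. After these steps, $\sigma,-b\in[t/2,2t]$ and $\omega=-1$.

We follow the three coordinates in turn. All constants are independent of $t$ and $T$, and $T_0$ is taken sufficiently small. In the ranges below, $P_B$ acts only on $\omega$.

First, the increment of $\sigma$ is $\theta(1+E)-(1-\theta)^m\sigma^m$, where $|E|\le\epsilon/3$. For $t/2\le\sigma\le2T$ this increment is

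- at most $-c^{-1}\sigma^m$ if $\sigma\ge(1+\epsilon/2)t$;
- positive if $\sigma\le(1-\epsilon/2)t$;
- at most $\epsilon\sigma/4$ in absolute value.

In the first range, $\sigma^{1-m}$ increases by at least a positive constant at each step. So after $O(t^{1-m})$ steps we have $|\sigma-t|\le\epsilon t$, and this persists. During those steps $b$ changes by $O(t^{1-m}\theta T^3)=O(tT^3)$, so it remains in $[T/4,3T]$.

Next put $\zeta=b-2\omega t$. At this point $\zeta\in[2t,4T]$, and from now on $|\zeta-D|\le2\epsilon t$. While $t/2\le\zeta\le4T$, we have
$$\partial_bU=O(\zeta^3),\qquad\partial_\omega U=O(t\zeta^3),\qquad\theta\le8t^2\zeta^3.$$
By (3.16), the increment of $\zeta$ is $-\theta\,\partial_bU+O(\theta t^2\zeta^3)$. The factors $D+\sigma$ and $D-\omega\sigma/4$ of $\partial_bU$ are at least $\zeta/4$. The remaining factor $D-\sigma$ differs from $\zeta-t$ by at most $3\epsilon t$. Hence the increment is

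- at most $-c^{-1}\theta\zeta^3$ if $\zeta\ge(1+4\epsilon)t$;
- positive if $\zeta\le(1-4\epsilon)t$;
- at most $\epsilon\zeta/4$ in absolute value.

In the first range, $\zeta^{-2}$ increases by at least $c^{-1}\theta$ at each step. So after $O(t^{-m-2})$ further steps we have $|\zeta-t|\le5\epsilon t$, and this also persists.

Now (3.15) applies and gives $\omega_{n+1}\le\max\{-1,\omega_n-\theta t^4/8\}$. After $O(t^{-m-4})$ further steps, $\omega$ reaches $-1$ and stays there. Then $b=\zeta-2t\in[-2t,-t/2]$. The total number of steps needed is $O(t^{-m-4})$, which is less than $l$. This proves the claim.

The problem is invariant under $(b,\omega)\mapsto(-b,-\omega)$, so the claim also holds with both signs reversed. Let $t_j=n_j^{-a/m}$. For large $M$,
$$100t_1\le T_0,\qquad100t_{j+1}\le t_j,\qquad n_j-n_{j-1}\ge\tfrac12t_j^{-m-5}.$$
Take $T=100t_1$ and $x_0=(0,T,T,0)$, so that $v_0=(T-T^m,T,0)$. Applying the claim to successive blocks gives $\omega_{n_j}=(-1)^j$ for $j\ge1$. Hence $(x_n)$ diverges. ∎

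Combining the two theorems gives the following characterization.

**Corollary 3.5.** *For a nonincreasing sequence $(\vartheta_n)\subseteq(0,1]$, the following are equivalent.*

1. *In setting (S3), in every dimension and for all weights $0\le\theta_n\le\vartheta_n$, every bounded sequence generated by (1.1) converges.*
2. *$\sum\vartheta_n^s<\infty$ for every $s>1$.*

*Proof.* If (2) holds, monotonicity gives $\vartheta_n=O(n^{-1/s})$ for every $s>1$. Then (1.2) holds and Theorem 3.1 applies.

If (2) fails, there is $a\in(0,1)$ such that $\vartheta_n\ge n^{-a}$ for infinitely many $n$. Choose the integers $n_j$, $j\ge1$, of Theorem 3.4 among these indices. For $n_{j-1}\le n<n_j$ we then have $\theta_n=n_j^{-a}\le\vartheta_{n_j}\le\vartheta_n$, so (1) fails. ∎

The corollary concerns conditions on the size of the weights alone. It does not exclude convergence for particular sequences that decay more slowly.

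## References

[1] H. Attouch, J. Bolte and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Math. Program. **137** (2013), 91–129.

[2] J. Bolte, A. Daniilidis and A. Lewis, *The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems*, SIAM J. Optim. **17** (2007), 1205–1223.

[3] E. Boursier, S. Pesme and R.-A. Dragomir, *A theoretical framework for grokking: interpolation followed by Riemannian norm minimisation*, arXiv:2505.20172.

[4] R. Chill and M. A. Jendoubi, *Convergence to steady states in asymptotically autonomous semilinear evolution equations*, Nonlinear Anal. **53** (2003), 1017–1039.

[5] E. Chzhen and S. Schechtman, *On convergence rates of subgradient descent on semialgebraic functions*, arXiv:2604.17060.

[6] H. Cui and F. Wang, *Strong convergence of the gradient-projection algorithm in Hilbert spaces*, J. Nonlinear Convex Anal. **14** (2013), 245–251.

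[7] D. Davis, D. Drusvyatskiy and L. Jiang, *Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization*, arXiv:2108.11832.

[8] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. **84** (1996), 497–540.

[9] P. Frankel, G. Garrigos and J. Peypouquet, *Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates*, J. Optim. Theory Appl. **165** (2015), 874–900.

[10] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

[11] S.-Z. Huang and P. Takáč, *Convergence in gradient-like systems which are asymptotically autonomous and analytic*, Nonlinear Anal. **46** (2001), 675–698.

[12] L. Lai and M. Song, *On the diameter of subgradient sequences in o-minimal structures*, preprint, 2025.

[13] K. Kurdyka and A. Parusiński, *$w_f$-stratification of subanalytic functions and the Łojasiewicz inequality*, C. R. Acad. Sci. Paris Sér. I Math. **318** (1994), 129–133.

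[14] T. L. Loi, *Verdier and strict Thom stratifications in o-minimal structures*, Illinois J. Math. **42** (1998), 347–356.

[15] S. Łojasiewicz, *Sur les trajectoires du gradient d'une fonction analytique*, Seminari di Geometria 1982–1983, Università di Bologna, 1984, 115–117.

[16] L. Simon, *Asymptotics for a class of non-linear evolution equations, with applications to geometric problems*, Ann. of Math. **118** (1983), 525–571.

[17] V. B. Tadić, *Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema*, Stochastic Process. Appl. **125** (2015), 1715–1755.

[18] H. K. Xu, *Averaged mappings and the gradient-projection algorithm*, J. Optim. Theory Appl. **150** (2011), 360–378.
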